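\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\begin{center}
{\bf\Large A Short Analysis of Adaptive Oracle-Efficient Online Learning}
\vspace*{.2in}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Perturbation methods let an online learner compete with exponentially many actions while reaching them only through an optimization oracle. \citet{wang2022} showed that one such method, generalized follow-the-perturbed-leader with Laplace noise and an adaptive step size, has a ``small-loss'' regret bound whenever its perturbation matrix is \emph{approximable}. Their proof takes several pages, largely because the step size changes over time. We give a short, self-contained proof. The loss of each round is charged directly to the increase of a smoothed minimum, and this minimum is measured from the loss of the best action so far. The leftover terms caused by the changing step size are then nonpositive and can be dropped. For the same algorithm under the same assumption, we recover the original bound with its stated constants, and we remove its logarithmic and quadratic lower-order terms.
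\end{abstract}

\section{Introduction}

Consider a learner with $K\ge2$ actions $\X=\{x^{(1)},\dots,x^{(K)}\}$. In round $t=1,\dots,T$ it commits to $x_t\in\X$, sees an outcome $y_t\in\Y$, and pays $f(x_t,y_t)\in[0,1]$. Its \emph{regret} $R_T$ is the amount by which its expected total loss exceeds $L_T^*$, the total loss of the best fixed action. A \emph{small-loss} bound replaces the worst-case rate $\sqrt T$ by $\sqrt{L_T^*}$.

When $K$ is too large for the actions to be listed, one asks for an \emph{oracle-efficient} learner, which accesses $\X$ only by minimizing weighted sums of losses. The generalized follow-the-perturbed-leader (GFTPL) method of \citet{dudik2020} does this by drawing $N\ll K$ noise variables and distributing them over the actions through a \emph{perturbation translation matrix} (PTM) $\Gamma\in[0,1]^{K\times N}$. \citet{wang2022} introduced a condition on $\Gamma$ called $\gamma$-approximability, together with a version of GFTPL whose step size depends on the best loss so far and on a free parameter $c>0$. Their main result (Theorem~1 there) states that, with $\Lambda=\max\{2\ln K,\sqrt{N\ln K}\}$,
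\begin{equation}
\label{eq:original}
R_T\le\left(\frac{4\sqrt2\,\Lambda}{c}+2\gamma\Big(c+\frac1c\Big)\right)\sqrt{L_T^*+1}
+8\gamma\ln\left(\frac1c\sqrt{L_T^*+1}+\gamma\right)+2\gamma^2+4\sqrt2\,\Lambda\gamma .
\end{equation}

The proof of \eqref{eq:original} passes through an \emph{infeasible leader} that sees $y_t$ before it acts. The losses of this leader are analyzed twice, once as a plain sum and once weighted by the step sizes. The second analysis leaves a series that needs a further estimate of its own. We show that this detour can be avoided. Our contributions are as follows.
\begin{itemize}
\item We give a proof consisting of a one-round inequality, one telescoping sum, and a standard bound on an expected maximum. It needs neither the be-the-leader lemma nor the infeasible leader's regret, and it takes no result from \citet{wang2022} on trust.
\item The proof yields, for all $\gamma,c>0$,
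\[
R_T\le 2\gamma c\sqrt{L_T^*}+2\sqrt{N\ln K}\,\max\Big\{\gamma,\ \frac1c\sqrt{L_T^*+1}\Big\},
\]
and this bound implies \eqref{eq:original}.
\end{itemize}

\section{Related Work}

We first place the theorem among oracle-efficient results, and then trace the tools in our proof to their sources.

\subsection{Oracle-efficient online learning}

\citet{kalai2005} turned offline optimizers into online learners for linear losses. No efficient reduction of this kind exists for arbitrary losses \citep{hazan2016}, so later work imposes structure, such as a small separating set of contexts \citep{syrgkanis2016}, a PTM with well-separated rows \citep{dudik2020}, or IID contexts \citep{buzaglo2026}. The definition and the algorithm studied here are due to \citet{wang2022}, and theirs is the only earlier proof of \eqref{eq:original} that we know. \citet{block2025} obtain small-loss bounds under a more general separation condition. Their result concerns a different algorithm, with Gaussian noise at a tuned fixed scale. For approximable matrices its leading term is of order $\gamma\sqrt{N\ln(TK)L_T^*}$, so it does not give \eqref{eq:original}.

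\subsection{Adaptive online learning}

At a constant step size, multiplicative stability leads quickly to a small-loss bound \citep[Lemma~3.1]{abernethy2019}, but tuning that step size requires either knowledge of $L_T^*$ or restarts. \citet[Theorem~8]{hutter2005} treat step sizes driven by the best loss so far, for independently perturbed experts. Their argument is the model for that of \citet{wang2022}, and part~(ii) of their theorem has a similar logarithmic term. From it we keep the idea of summing increments of a perturbed minimum against decreasing weights.

Our other tools also have precedents. The smoothed minimum, and the inequality for changing its scale, come from \citet{abernethy2014}. Controlling it along the direction of the new loss is in the spirit of \citet{abernethy2015}, and \citet[Appendix~F.2]{mayo2026} combines smoothing with multiplicative stability to get small-loss bounds for linear losses. The translation of the noise in our Lemma~\ref{lem:round} is a fractional version of the one in \citet[Lemma~2]{wang2022}, which descends from \citet{kalai2005}. The resulting inequality parallels the classical one for Hedge \citep{freund1997}. Measuring a potential from the currently best action appears in the analysis of exponential weights with varying rates \citep{auer2002,cesa2006}. Lemma~\ref{lem:noise} uses the finite-class argument of \citet{massart2000}. Our contribution is the way these tools are combined.

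\section{Small-Loss Bound via a Single Potential}
\label{sec:main}

This section states the results and explains the argument. Complete proofs are in Appendix~\ref{app:proofs}.

\paragraph{Preliminaries.}
As in the analysis of \citet{wang2022}, the outcomes $y_1,\dots,y_T$ are arbitrary but do not depend on the learner's noise. Let $L_t\in\R^K$ be the vector with entries $L_{t,k}=\sum_{j=1}^t f(x^{(k)},y_j)$, so that $L_0=0$, and let $L_t^*=\min_k L_{t,k}$. The regret is
\[
R_T=\sum_{t=1}^T\E[f(x_t,y_t)]-L_T^*.
\]
We write $\Gamma^{(k)}$ for row $k$ of $\Gamma$, and $\Gamma^{(k,i)}$ for its entries.

\begin{defn}[$\gamma$-approximability, \citealp{wang2022}]
\label{def:approx}
Let $\gamma>0$. A matrix $\Gamma\in[0,1]^{K\times N}$ is $\gamma$-approximable if for each $k\in[K]$ and $y\in\Y$ some $s\in\R^N$ with $\|s\|_1\le\gamma$ satisfies
\[
\ip{\Gamma^{(k)}-\Gamma^{(j)}}{s}\ge f(x^{(k)},y)-f(x^{(j)},y)\qquad\text{for all }j\in[K].
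\]
\end{defn}

\begin{algorithm}[t]
\caption{GFTPL with Laplace noise and adaptive step size \citep{wang2022}}
\label{alg:gftpl}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Gamma\in[0,1]^{K\times N}$ and $\gamma,c>0$
\STATE Sample $\alpha\in\R^N$ with independent coordinates of density $\frac12e^{-|a|}$
\FOR{$t=1,\dots,T$}
\STATE Let $\eta_t=\min\big\{1/\gamma,\ c/\sqrt{L_{t-1}^*+1}\big\}$
\STATE Play $x_t=x^{(k)}$, where $k$ minimizes $L_{t-1,k}+\ip{\Gamma^{(k)}}{\alpha}/\eta_t$, and receive $y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The learner is given in Algorithm~\ref{alg:gftpl}. Two actions with different rows tie with probability zero. Two actions with equal rows have identical losses, by Definition~\ref{def:approx} applied to each of them. Hence the tie-breaking rule does not affect $R_T$, and we always take the smallest index.

The analysis tracks the smoothed minimum
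\[
\Phi_\eta(v)=\E\Big[\min_{k\in[K]}\big\{v_k+\ip{\Gamma^{(k)}}{\alpha}/\eta\big\}\Big],\qquad v\in\R^K .
\]
Suppose that a new loss vector is added to $v$ gradually. At each moment, $\Phi_\eta$ grows at a rate equal to the expected loss of the current perturbed leader. By approximability, once a fraction $\theta$ has been added, a shift of the noise of $\ell_1$-length at most $\theta\gamma\eta$ keeps the original leader in front. So the rate is at least $e^{-\theta\gamma\eta}$ times its initial value, which is the learner's expected loss. Integrating over $\theta$ gives the first lemma.

\begin{lemma}
\label{lem:round}
If $\Gamma$ is $\gamma$-approximable, then every round of Algorithm~\ref{alg:gftpl} satisfies
\[
\E[f(x_t,y_t)]\le(1+\gamma\eta_t)\big(\Phi_{\eta_t}(L_t)-\Phi_{\eta_t}(L_{t-1})\big).
\]
\end{lemma}

The second lemma bounds the size of the perturbation.

\begin{lemma}
\label{lem:noise}
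For any $\Gamma\in[0,1]^{K\times N}$, the quantity $D=-\E[\min_k\ip{\Gamma^{(k)}}{\alpha}]$ satisfies $0\le D\le\sqrt{N\ln K}$.
\end{lemma}

It remains to add up Lemma~\ref{lem:round} over the rounds, with weights $1+\gamma\eta_t$ that vary. For this we use the potential $W_t=L_t^*-\Phi_{\eta_t}(L_t)$. It starts at zero and is never negative, while the weights never increase. Its total contribution is therefore at most zero, and we obtain the following bound.

\begin{theorem}
\label{thm:main}
If $\Gamma$ is $\gamma$-approximable, then for every $c>0$ and $T\ge1$, Algorithm~\ref{alg:gftpl} satisfies
\begin{equation}
\label{eq:main}
R_T\le 2\gamma c\sqrt{L_T^*}+2\sqrt{N\ln K}\,\max\Big\{\gamma,\ \frac1c\sqrt{L_T^*+1}\Big\}.
\end{equation}
\end{theorem}

\begin{cor}[Theorem~1 of \citealp{wang2022}]
\label{cor:original}
Under the same assumptions, \eqref{eq:original} holds.\footnote{With a single action the regret is zero, so \eqref{eq:original} holds exactly when its right side is nonnegative. This is so for $\gamma\ge1$, but not for $K=1$, $L_T^*=0$, $c=4$, $\gamma=0.01$. This degenerate case is the reason for assuming $K\ge2$.}
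\end{cor}

\paragraph{Comparison to the analysis of \citet{wang2022}.}
Both proofs translate the noise and bound an expected maximum. The earlier proof (Appendix~A.3 there) has three further stages: a be-the-leader bound for the infeasible leader $x_t'$, a separate bound on $\sum_t\eta_t\E[f(x_t',y_t)]$, and an estimate of the leftover series $\sum_t(\eta_{t-1}-\eta_t)L_{t-1}^*$. Summing the single inequality \eqref{eq:step} below replaces all three.

The last of those stages is the source of the terms $8\gamma\ln(\cdot)$ and $2\gamma^2$ in \eqref{eq:original}. As written, it takes $\gamma\ge1$ and uses both $L_{t-1}^*\le\eta_t^{-2}$ and $\eta_t^{-2}-\eta_{t-1}^{-2}\le1$, which the step size guarantees for $c\le1$ and for $c\ge1$, respectively. Our proof treats all $\gamma,c>0$ at once.

\section{Oracle-efficiency and Applications}

Since the algorithm is unchanged, so is its implementation. If each column of $\Gamma$ is, up to an additive constant, a weighted sum of a few loss vectors, then one oracle call finds $x_t$ and another finds an action attaining $L_t^*$. Choosing $c=(N\ln K)^{1/4}/\sqrt\gamma$ in Theorem~\ref{thm:main} gives
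\begin{equation}
\label{eq:tuned}
R_T\le4(N\ln K)^{1/4}\sqrt{\gamma(L_T^*+1)}+2\gamma\sqrt{N\ln K}.
\end{equation}
This applies to the approximable PTMs that \citet{wang2022} construct for auctions, transductive classification and small outcome spaces. In the last case, with $|\Y|=d$, they take $\Gamma$ to be the $K\times d$ table of losses. A standard basis vector serves as $s$ in Definition~\ref{def:approx}, so $\gamma=1$. The coefficient of $\sqrt{L_T^*+1}$ in \eqref{eq:tuned} is then $4(d\ln K)^{1/4}$, whereas theirs has order $\max\{\sqrt{\ln K},(d\ln K)^{1/4}\}$.

\section{Conclusion}

The small-loss bound for GFTPL follows from adding each loss gradually and measuring the smoothed minimum from the best loss so far. Approximability enters the argument only to keep a leader in front under a shift of the noise. It would be interesting to know whether a one-round inequality as simple as Lemma~\ref{lem:round} holds with the variance of the loss controlling the error, since that would be a natural route to second-order bounds.

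\appendix

\section{Omitted Proofs from Section~\ref{sec:main}}
\label{app:proofs}

We derive Theorem~\ref{thm:main} from the two lemmas, prove the lemmas, and finally compare constants with \eqref{eq:original}.

\subsection{Proof of Theorem~\ref{thm:main}}

The step sizes are deterministic and nonincreasing. Set $1/\eta_0=0$ and $W_t=L_t^*-\Phi_{\eta_t}(L_t)$, so that $W_0=0$. Bounding the minimum in $\Phi_{\eta_t}(L_t)$ by its term at an action attaining $L_t^*$, and using $\E[\alpha]=0$, shows that $W_t\ge0$. The minimum of a sum is at least the sum of the minima, so
\[
\Phi_{\eta_t}(L_{t-1})\ge\Phi_{\eta_{t-1}}(L_{t-1})-D\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big).
\]
Lemma~\ref{lem:round} therefore gives
\begin{equation}
\label{eq:step}
\E[f(x_t,y_t)]\le(1+\gamma\eta_t)\left[(L_t^*-L_{t-1}^*)+D\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+(W_{t-1}-W_t)\right].
\end{equation}
Sum over $t=1,\dots,T$, and consider the three terms in the bracket in turn.
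\begin{itemize}
\item Since $\sqrt{L_t^*}+\sqrt{L_{t-1}^*}\le2\sqrt{L_{t-1}^*+1}\le 2c/\eta_t$, we have $\eta_t(L_t^*-L_{t-1}^*)\le2c\big(\sqrt{L_t^*}-\sqrt{L_{t-1}^*}\big)$. The first term thus contributes at most $L_T^*+2\gamma c\sqrt{L_T^*}$.
\item Since $\gamma\eta_t\le1$, the second term contributes at most $2D/\eta_T$.
\item The third term contributes $-\gamma\sum_{t=1}^{T-1}(\eta_t-\eta_{t+1})W_t-(1+\gamma\eta_T)W_T\le0$.
\end{itemize}
Hence $R_T\le2\gamma c\sqrt{L_T^*}+2D/\eta_T$. Now \eqref{eq:main} follows from Lemma~\ref{lem:noise} and $1/\eta_T\le\max\{\gamma,\sqrt{L_T^*+1}/c\}$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:round}}

Write $\eta=\eta_t$ and $g_k=f(x^{(k)},y_t)\ge0$. For $\theta\in[0,1]$, define the scores
\[
S_k(\theta,\alpha)=L_{t-1,k}+\theta g_k+\ip{\Gamma^{(k)}}{\alpha}/\eta,
\]
and let $I_\theta(\alpha)$ be the smallest index of a minimal score. The learner's loss is $g_{I_0}$.

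Fix $k$, and take $s$ from Definition~\ref{def:approx} for the pair $(k,y_t)$. Passing from $(0,\alpha)$ to $(\theta,\alpha-\theta\eta s)$ changes each difference $S_j-S_k$ by
\[
\theta\big(g_j-g_k+\ip{\Gamma^{(k)}-\Gamma^{(j)}}{s}\big)\ge0 .
\]
So $I_0(\alpha)=k$ implies $I_\theta(\alpha-\theta\eta s)=k$. By the triangle inequality, the density $p(\alpha)=2^{-N}e^{-\|\alpha\|_1}$ satisfies $p(\alpha-\theta\eta s)\ge e^{-\theta\gamma\eta}p(\alpha)$. Consequently,
\[
\P[I_\theta=k]\ge\int_{\{I_0=k\}}p(\alpha-\theta\eta s)\,d\alpha\ge e^{-\theta\gamma\eta}\,\P[I_0=k].
\]
Multiplying by $g_k$ and summing over $k$ gives $\E[g_{I_\theta}]\ge e^{-\theta\gamma\eta}\,\E[g_{I_0}]$.

For fixed $\alpha$, the function $\theta\mapsto\min_kS_k(\theta,\alpha)$ is continuous and piecewise linear, with slope $g_{I_\theta(\alpha)}$ outside a finite set. Integrating this slope and taking expectations, we get
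\[
\Phi_\eta(L_t)-\Phi_\eta(L_{t-1})=\int_0^1\E[g_{I_\theta}]\,d\theta
\ge\frac{1-e^{-\gamma\eta}}{\gamma\eta}\,\E[g_{I_0}]
\ge\frac{\E[g_{I_0}]}{1+\gamma\eta},
\]
where the last step uses $e^{-u}\le1/(1+u)$ for $u>0$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:noise}}

Since $\E[\alpha]=0$, we have $D\ge0$ and $D=\E[\max_k\sum_i b_{k,i}\alpha_i]$, where $b_{k,i}=\frac12-\Gamma^{(k,i)}\in[-\frac12,\frac12]$. Given the magnitudes $|\alpha_i|$, the signs of the $\alpha_i$ are independent and uniform. For $\lambda>0$, use $\max_k z_k\le\lambda^{-1}\ln\sum_ke^{\lambda z_k}$ and apply Jensen's inequality to the signs alone. With $\cosh u\le e^{u^2/2}$ and $\E[\alpha_i^2]=2$, this gives
\[
D\le\frac1\lambda\,\E\left[\ln\sum_{k=1}^K\prod_{i=1}^N\cosh\big(\lambda b_{k,i}|\alpha_i|\big)\right]
\le\frac{\ln K}{\lambda}+\frac\lambda8\,\E\big[\|\alpha\|_2^2\big]
=\frac{\ln K}{\lambda}+\frac{\lambda N}{4}.
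\]
Take $\lambda=2\sqrt{(\ln K)/N}$.
\qed

\subsection{Proof of Corollary~\ref{cor:original}}

Let $q=\sqrt{L_T^*+1}$ and $w=q/c+\gamma$. The right side of \eqref{eq:main} is at most $2\Lambda w+2\gamma c\sqrt{L_T^*}$, and the right side of \eqref{eq:original} equals
\[
4\sqrt2\,\Lambda w+2\gamma cq+2\gamma w+8\gamma\ln w .
\]
When $w\ge1$, and in particular when $\gamma\ge1$ or $c\le1$, the comparison is term by term.

For $w<1$ we must also absorb the negative logarithm. We have $(4\sqrt2-2)\Lambda\ge4$ because $K\ge2$. Also $q-\sqrt{L_T^*}\ge1/(2q)$ and $w^2\ge4\gamma q/c$. So the right side of \eqref{eq:original} exceeds that of \eqref{eq:main} by at least
\[
4w+\frac{\gamma c}{q}+8\gamma\ln w
\ \ge\ 4w+\frac{4\gamma^2}{w^2}+8\gamma\ln w
\ \ge\ 8\gamma\Big(\frac1{\sqrt w}-\ln\frac1w\Big)\ \ge\ 0,
\]
where the last two steps use the AM--GM inequality and $\ln u\le\sqrt u$.
\qed

\end{document}
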